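# Petersen bricks and the lattice of maximum stable sets of claw-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend Lovász's matching lattice theorem from line graphs to all claw-free graphs. Suppose that an integer vector is a real combination of the maximum stable sets of a claw-free graph $G$, and that the coefficients have an integer sum. We show that the coefficients can then be chosen half-integral, and we determine the group of obstructions to choosing them integral. For connected $G$, there is no obstruction if $G$ is fuzzy circular interval or has stability number three. With stability number two, the obstructions are complete joins of odd antiholes. In all other cases they are the Petersen bricks of a multigraph built from the decomposition of Chudnovsky and Seymour. For quasi-line graphs we prove half-integrality on every face of the stable set polytope, and we conjecture that this too holds for all claw-free graphs.

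**Keywords** Matching lattice · Stable set polytope · Claw-free graphs · Prismatic graphs

**Mathematics Subject Classification** 90C57 · 05C69 · 05C70

## Preliminary

Graphs are finite and simple. Multigraphs may have parallel edges, and their vertices are called *nodes*. We write $N(v)$ and $N[v]$ for the open and the closed neighborhood of $v$. Two sets are *complete* (*anticomplete*) if all (none) of the edges between them are present. A set is identified with its incidence vector, and $1_U$ is the functional $x\mapsto x(U)=\sum_{v\in U}x_v$. The family of maximum stable sets of $G$ is $\mathcal S(G)$. For real weights $w$, the family of maximum weight stable sets is $\mathcal S_w(G)$.

Let $\mathcal S$ be a non-empty family of subsets of $V$. Let $D(\mathcal S)$ be the group generated by the differences $S-S'$ of its members, and $\bar D(\mathcal S)$ the group of integer vectors in the real span of $D(\mathcal S)$. We put
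$$A(\mathcal S)=\mathbb Z^V/D(\mathcal S),\qquad T(\mathcal S)=\bar D(\mathcal S)/D(\mathcal S).$$
Thus $T(\mathcal S)$ is the torsion subgroup $\operatorname{Tor}A(\mathcal S)$. We write $T(G)$ for $T(\mathcal S(G))$ and $T_w(G)$ for $T(\mathcal S_w(G))$. Both are direct sums over the components of $G$.

These groups have a concrete meaning. Consider an integer vector $x=\sum_{S\in\mathcal S}\lambda_SS$, with real coefficients whose sum is an integer. Then $T(\mathcal S)=0$ says that the coefficients can always be replaced by integers with the same sum, and $2T(\mathcal S)=0$ says that they can always be replaced by multiples of $1/2$. The following is standard.

**Fact 1** *An integer vector $x$ in the real span of the edges of a connected graph is an integer combination of edges if and only if its entries have even sum. If the graph is bipartite, the sum is always even. Otherwise the edges span the whole space.*

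## 1 Introduction

Stable sets in claw-free graphs generalize matchings, and much work has gone into finding out which theorems on matchings survive the generalization. There are efficient optimization algorithms (see [10, 17]). Edmonds' description of the matching polytope [7] extends to *quasi-line* graphs, in which every neighborhood is the union of two cliques [3, 9].

The study of rank facets concerns the linear span of the maximum stable sets. Indeed, $x(V)\le\alpha(G)$ defines a facet of the stable set polytope $STAB(G)$ exactly when $\mathcal S(G)$ spans $\mathbb R^V$. Galluccio and Sassano [11] found the minimal claw-free graphs with this property. Oriolo and Stauffer [16] described all the rank facets of fuzzy circular interval graphs by means of clique-circulants.

We ask what the maximum stable sets generate over the integers. For perfect matchings the question comes from edge coloring and from the Berge–Fulkerson conjecture. The Petersen graph shows that it is not a matter of linear algebra alone: its six perfect matchings are linearly independent, and the all-ones vector is half their sum. After work of Seymour [18] on cubic graphs, and of Edmonds, Lovász and Pulleyblank [8] on the linear span, Lovász proved that this example accounts for everything.

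Let $H$ be a multigraph with a perfect matching. Delete the edges that are in no perfect matching and take a tight cut decomposition of each component. Let $p(H)$ be the number of resulting bricks whose underlying simple graph is the Petersen graph.

**Theorem 1** [14] *If $\mathcal P$ is the family of perfect matchings of $H$, then $T(\mathcal P)\cong\mathbb Z_2^{\,p(H)}$.*

Other proofs and refinements are in [1, 2]. As far as we know, no extension to claw-free or even quasi-line graphs has been given. Our main result is the following.

**Theorem 2** *If $G$ is claw-free, then $2T(G)=0$. If moreover $G$ is connected, then $T(G)\cong\mathbb Z_2^{\,t}$, where:*

- (i) *$t=0$ if $G$ is fuzzy circular interval or $\alpha(G)\in\{1,3\}$;*
- (ii) *$t=\max\{c-1,0\}$ if $\alpha(G)=2$ and the complement of $G$ has $c$ non-bipartite components;*
- (iii) *in all other cases, $t=p(\hat H)$ for the multigraph $\hat H$ defined in Sect. 5.*

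The claw cannot be replaced by a larger star. Take two holes of length $2m+1$ that are complete to each other. This graph has stability number $m$, and $A(\mathcal S)$ has two generators $u,v$ with the single relation $mu=mv$. So $T\cong\mathbb Z_m$, and half-integrality already fails for $K_{1,4}$-free graphs.

For quasi-line graphs we can treat every face of $STAB(G)$, including the non-rank facets.

**Theorem 3** *If $G$ is quasi-line, then $2T_w(G)=0$ for every $w\in\mathbb R^{V(G)}$.*

The proofs use Theorem 1 and the decomposition recalled in Sect. 2. That decomposition leaves pieces of stability number three, which can be far from line graphs; the Schläfli graph is an example of a claw-free graph with this stability number. We treat all such graphs in Sect. 3, without any classification. In Sect. 4 we replace the pieces by line graphs while keeping track of the lattice. Sect. 5 completes the proofs and closes with a conjecture.

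NB: The main new argument is in Sects. 3.2 and 3.3, which can be read independently of the rest.

## 2 Claw-free graphs and their strips

**Definition 1** [3] A graph is *fuzzy circular interval* if there are a map $\Phi$ from its vertices to a circle and a set of closed arcs, called *intervals*, with the following properties.

- (i) Each interval has two distinct endpoints, and no two intervals are nested or share an endpoint.
- (ii) If no interval contains $\Phi(u)$ and $\Phi(v)$, then $u,v$ are nonadjacent.
- (iii) If some interval contains $\Phi(u)$ and $\Phi(v)$ and does not have them as its two endpoints, then $u,v$ are adjacent.

**Definition 2** A *strip decomposition* of $G$ consists of a set of *hubs* and a partition of $V(G)$ into induced subgraphs, called *strips*. Each strip $J$ has one or two non-empty cliques $X,Y$, its *ends*, attached to distinct hubs. If there is one end, we put $Y=\emptyset$. We require the following.

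- (i) The ends attached to a hub together form a clique, and every edge between two strips lies in such a clique.
- (ii) Each strip either is a *spot*, that is, a single vertex forming both ends, or has disjoint ends. In the latter case $N_J(u)\setminus X$ is a clique for each $u\in X$, and likewise for $Y$.

A strip that is not a spot is an *interval strip* in two cases. In the first, it has one end and is a fuzzy circular interval graph. In the second, it has two ends and is a *fuzzy linear interval strip*. This means that adding a vertex $x$ complete to $X$ and a vertex $y$ complete to $Y$ gives a graph represented as in Definition 1 on a line, with $x$ first, $y$ last, and neither at an endpoint of an interval.

In the second case, let $J^\triangle$ be obtained by also joining $x$ to $y$ and adding a vertex $z$ complete to $X\cup Y\cup\{x,y\}$. Closing the line to a circle, with $z$ between $y$ and $x$, shows that $J^\triangle$ is fuzzy circular interval.

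**Theorem 4** (Chudnovsky and Seymour [3, 5, 6]) *Let $G$ be a connected graph that is not fuzzy circular interval.*

- (i) *If $G$ is quasi-line, it has a strip decomposition into spots and interval strips. Moreover, every facet of $STAB(G)$ is given by a nonnegativity inequality or by a rank inequality $x(U)\le\alpha(G[U])$.*
- (ii) *If $G$ is claw-free and $\alpha(G)\ge4$, it has a strip decomposition in which each strip is a spot, is an interval strip, or has stability number at most three.*

Here a linear strip with both ends at the same hub is counted as a strip with one end. Part (ii) is Theorem 7.2 of [5], where we keep only the stability number of the exceptional strips. An independent decomposition of this kind is due to Faenza, Oriolo and Stauffer [10].

Two basic classes can be settled from known results. We defer the details to Appendices A and B.

**Lemma 1** *If $G$ is fuzzy circular interval, then $T_w(G)=0$ for every $w$.*

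For a multigraph $H$, let $d$ be the number of nodes missed by a maximum matching. Let $\hat H$ be obtained by adding $d$ pairwise nonadjacent nodes, each joined to all the nodes of $H$.

**Lemma 2** *If $G$ is the line graph of a multigraph $H$, then $T(G)\cong\mathbb Z_2^{\,p(\hat H)}$, and $2T_w(G)=0$ for every $w$.*

## 3 The exceptional pieces: stability number at most three

Throughout this section, $F$ is the complement of $G$.

### 3.1 Joins of odd antiholes

**Lemma 3** *If $\alpha(G)=2$ and $F$ has $c$ non-bipartite components, then $T(G)\cong\mathbb Z_2^{\max\{c-1,0\}}$.*

*Proof* The maximum stable sets are the edges of $F$. Map $x\in\bar D$ to the parities of its sums over the non-bipartite components. By Fact 1 the kernel is $D$. Since $x(V)=0$, an even number of these sums are odd. Every such pattern occurs, because $\bar D$ contains the difference of any two unit vectors supported on non-bipartite components. □

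If $c\ge2$, then $G$ contains a *double antihole*, that is, two disjoint odd antiholes of length at least five that are complete to each other.

**Lemma 4** *A connected claw-free graph with a double antihole has stability number at most three.*

*Proof* Let $C,C'$ be the antiholes, and let $v\notin C\cup C'$ have a neighbor in $C$. As there is no claw, the non-neighbors of $v$ in $C'$ form a clique. Since $C'$ is not the union of two cliques, $v$ has two nonadjacent neighbors in $C'$. The same then holds with $C$ and $C'$ exchanged. Also, every neighbor of $v$ outside $C\cup C'$ has a neighbor in $C'$. By connectivity, these statements hold for every $v\notin C\cup C'$.

Hence each vertex of the graph has at most $(|C|-1)/2$ non-neighbors in $C$. But each vertex of $C$ has at least two non-neighbors in any stable set of size four. Such a set would give $2|C|\le2(|C|-1)$. □

### 3.2 Prismatic graphs

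A graph is *prismatic* [4] if every vertex outside a triangle has exactly one neighbor in it. In particular, no edge is in two triangles.

**Lemma 5** *Let $F$ be prismatic. Let $x=\sum_Sf(S)\,S$ be an integer vector, where $S$ runs over the triangles of $F$ and the real coefficients $f(S)$ have an integer sum $k$. Then $x$ is an integer combination of triangles.*

*Proof* Every representation of $x$ has coefficient sum $x(V)/3=k$. Take a counterexample with the fewest vertices, and let $v$ be any vertex.

The set $R=V\setminus N[v]$ contains no triangle. The components of $F[N(v)]$ have one or two vertices, and we call them *directions*. If $u\in N(v)$ has a neighbor in $N(v)$, we denote it by $\bar u$.

A triangle avoiding $v$ consists of an edge inside $R$ and one vertex of $N(v)$, the *apex* of that edge. Let $B=(R,E)$ be the graph formed by these edges. We identify each edge of $B$ with its triangle and give it the direction of its apex. For $u\in N(v)$ and $e\in E$,
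$$|N(u)\cap e|=\begin{cases}2&\text{if the apex of $e$ is }u,\\0&\text{if the apex of $e$ is }\bar u,\\1&\text{otherwise.}\end{cases}\tag{1}$$

**Claim 1** *If $g\in\mathbb R^E$ satisfies $\sum_eg(e)\,e=x|_R$, then $g$ extends to a representation of $x$. The extension is integral if $g$ is.*

Let $g_u$ be the sum of $g$ over the edges with apex $u$, and put $g_{\bar u}=0$ if $\bar u$ does not exist. By (1),
$$g(E)=\tfrac12x(R),\qquad g_u-g_{\bar u}=x(N(u)\cap R)-\tfrac12x(R).$$
The same equations hold for $f$. Hence $f_u=g_u$ if $\bar u$ does not exist, and $f_u-g_u=f_{\bar u}-g_{\bar u}$ otherwise. Put
$$g(vu\bar u)=f(vu\bar u)+f_u-g_u=x_u-g_u.$$
This gives the correct value at every vertex of $N(v)$. The value at $v$ is also correct, since the corrections $f_u-g_u$, one for each triangle through $v$, add up to $\frac12(f(E)-g(E))=0$. *(end of the claim)*

**Claim 2** *$B$ is the disjoint union of at least two odd cycles.*

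Consider the components of $B$ on which $x$ has odd sum. They are non-bipartite by Fact 1. Their number $s$ is even, because $x(R)=2(k-x_v)$. Choose a shortest odd cycle $C_j$ in each of them.

By Fact 1, $x|_R-\sum_jV(C_j)$ is an integer combination of edges of $B$. So there is a $g$ as in Claim 1 that is integral outside these cycles. Since $x$ is a counterexample, $s\ne0$.

Extend $g$ and replace each coefficient by its fractional part. This gives another counterexample, which uses only triangles inside $N[v]\cup V(C_1)\cup\dots\cup V(C_s)$. By minimality, this set is $V$. The cycles are chordless in $B$ and lie in different components, so they form all of $B$. *(end of the claim)*

**Claim 3** *$B$ consists of two cycles $C$ and $C'$, and each direction occurs exactly once on each.*

By Claim 2, $v$ has non-neighbors, and each of them lies in exactly two triangles. Since $v$ was arbitrary, every vertex of $F$ lies in exactly two triangles. It follows that exactly two edges of $B$ have any given direction.

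Fix $u\in N(v)$ and walk around a cycle of $B$. By (1), adjacency to $u$ changes along exactly those edges whose direction is not that of $u$. Their number is even. So the direction of $u$ occurs an odd number of times on each cycle, and the claim follows. *(end of the claim)*

Write $C=r_0r_1\dots r_{m-1}$, with indices modulo $m$, and let $u_j$ be the apex of $r_jr_{j+1}$. Here $m\ge5$. By (1) and Claim 3, the neighbors of $u_j$ on $C$ are $r_j$ and $r_{j+1},r_{j+3},\dots,r_{j+m-2}$. Thus $r_0$ is adjacent to $u_2$ and $u_4$, but not to $u_3$.

Suppose that $m\ge7$. The triangles $u_2r_2r_3$ and $u_4r_4r_5$ show that $r_0$ is adjacent to neither $r_3$ nor $r_4$. Then $r_0$ has no neighbor in the triangle $u_3r_3r_4$, which is impossible. So $m=5$.

Let $q$ be a vertex of $C'$. Suppose that $q$ has a neighbor on $C$, say $r_0$. Then $q$ is not adjacent to $u_2$, for otherwise $qr_0$ would be an edge of $B$. Hence $q$ is adjacent to $r_2$ or $r_3$. As $R$ has no triangle, every vertex of $C'$ therefore has either no neighbor or two neighbors on $C$. Accordingly, it is adjacent to five or to exactly one of $u_0,\dots,u_4$.

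By (1), these numbers add up to 4 or 6 for the two ends of an edge of $C'$. So they alternate between 1 and 5 around the odd cycle $C'$, a contradiction. □

### 3.3 The key step: shrinking to a prismatic graph

**Theorem 5** *If $G$ is connected and claw-free with $\alpha(G)=3$, then $T(G)=0$.*

*Proof* We use induction on $|V(G)|$. The maximum stable sets of $G$ are the triangles of $F$, and all adjacencies below refer to $F$ unless $G$ is named. The graph $F$ has no $K_4$. Every vertex outside a triangle has a neighbor in it, because $G$ has no claw.

By Lemma 5 we may assume that some triangle $t_1t_2t_3$ shares an edge with another. Put $c=t_1+t_2+t_3$. The group $A=A(\mathcal S(G))$ is generated by the vertices, with a relation $p+q+r=c$ for each triangle $pqr$.

Let $\{i,j,k\}=\{1,2,3\}$. Start from $U_i=\{t_i\}$ and apply the following rule as long as possible: if a triangle has one vertex in $U_i$ and another in $U_j$, add its third vertex to $U_k$. The final sets may overlap. Their union $W$ has more than three vertices, and $p=t_i$ in $A$ for every $p\in U_i$.

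**Claim 4** *If $h\notin U_j\cup U_k$ is adjacent to $t_i$, then $h$ is adjacent to all of $U_i$ and to none of $U_j\cup U_k$. In particular, $h\notin U_i$.*

Consider a triangle $pqr$ with $p\in U_i$, $q\in U_j$ and $r\in U_k$. If $h$ is adjacent to $p$, it is adjacent to neither $q$ nor $r$, since the rule would put $h$ in $U_j\cup U_k$. Conversely, if $h$ is adjacent to neither $q$ nor $r$, then it is outside the triangle and is adjacent to $p$. The claim follows by induction along the construction of the sets. *(end of the claim)*

**Claim 5** *The group $A_W$ defined by the triangles inside $W$ is torsion-free. If the sets $U_i$ are disjoint, it is freely generated by $t_1,t_2,t_3$.*

A triangle inside $W$ either has one vertex in each $U_i$ or lies in a single $U_i$. So $A_W$ is generated by $t_1,t_2,t_3$, subject to $t_i=t_j$ if $U_i$ meets $U_j$, and to $3t_i=c$ if $U_i$ contains a triangle.

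Suppose that $U_i$ meets neither of the other sets. By Claim 4, $t_i$ has no neighbor in $U_i$, so $U_i$ contains no triangle. Thus a relation $3t_i=c$ can only occur together with some $t_i=t_j$, and then it reads $t_i=t_k$. All the relations are therefore identifications of generators. *(end of the claim)*

By Claim 4, $V\setminus W$ splits into sets $V_1,V_2,V_3$, where $V_i$ is complete to $U_i$ and anticomplete to $U_j\cup U_k$. If $V_i\neq\emptyset$, then $U_i$ is disjoint from $U_j\cup U_k$. A triangle disjoint from $W$ must contain a neighbor of each $t_i$. Hence the triangles not contained in $W$ are of three types:

- (a) two vertices of $U_i$ and $h\in V_i$, giving $h+2t_i=c$;
- (b) one vertex of $U_i$ and $h,h'\in V_i$, giving $h+h'+t_i=c$;
- (c) one vertex $h_i$ of each $V_i$, giving $h_1+h_2+h_3=c$.

*Case 1: at most one $V_i$ is non-empty*, say $V_2=V_3=\emptyset$. Suppose that $V_1$ contains an edge $hh'$. Each $p\in U_1$ forms a triangle with it, so $p$ is complete to $U_2\cup U_3$. Then $U_1$ is complete to $V\setminus U_1$, contradicting the connectivity of $G$. So only type (a) occurs. These relations just eliminate some generators of $V_1$, and $A$ is the direct sum of $A_W$ and a free group.

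In the remaining cases at least two of the $V_i$ are non-empty, so the sets $U_i$ are disjoint.

*Case 2: there is no triangle of type* (a). Delete $W\setminus\{t_1,t_2,t_3\}$. The smaller graph has the same relations (b) and (c), and hence the same group $A$. The corresponding subgraph of $G$ is connected, because in $G$ each $V_i$ is complete to $\{t_j,t_k\}$. We are done by induction.

*Case 3: there is a triangle of type* (a), say with $i=1$. Then $V_1\ne\emptyset$, and every vertex of $V_1$ forms a triangle with the same edge of $U_1$. It follows that $V_1$ is stable and complete to $V_2\cup V_3$. An edge inside $V_2$ or $V_3$ would now lie in a triangle disjoint from $W$ and not of type (c). So type (b) does not occur.

Replace each generator $h\in V_i$ by $\tilde h=h+2t_i-c$. The relations (a) read $\tilde h=0$, and they include all $h\in V_1$. The relations (c) then read $\tilde h_2+\tilde h_3=0$. Unit rows together with the incidence matrix of a bipartite graph form a totally unimodular matrix. Hence $A$ is torsion-free. □

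**Corollary 1** *If $G$ is claw-free, $\alpha(G)\le3$ and $G$ has no double antihole, then $T(G)=0$.*

*Proof* Apply Lemma 3 or Theorem 5 to each component. Cliques are trivial. □

## 4 From strips to line graphs

Replacing strips by small line graphs is a familiar device [3, 10]. We have to find its effect on the lattice.

### 4.1 A gluing lemma

The next lemma is an abstract form of the usual argument for tight cuts [14]. Let $\Sigma$ be a finite non-empty set of *states*. For $\tau\in\Sigma$, let $\mathcal J_\tau$ and $\mathcal O_\tau$ be non-empty families on disjoint ground sets $J$ and $O$, and let
$$\mathcal S=\{S\cup S':\ \tau\in\Sigma,\ S\in\mathcal J_\tau,\ S'\in\mathcal O_\tau\}.\tag{2}$$
Put $A_J=\mathbb Z^J/\sum_{\tau\in\Sigma}D(\mathcal J_\tau)$. All members of $\mathcal J_\tau$ have the same image $a_\tau$ in $A_J$. Let $K$ be the group of vectors in $\mathbb Z^\Sigma$ with sum zero, and define $a:K\to A_J$ by $a(\kappa)=\sum_\tau\kappa_\tau a_\tau$. Define $A_O$ and $b:K\to A_O$ in the same way.

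**Lemma 6** *If $a(K)$ is a direct summand of $A_J$, then*
$$A(\mathcal S)\cong A_J/a(K)\ \oplus\ A_O/b(\ker a).$$

*Proof* The group $A(\mathcal S)$ is the quotient of $A_J\oplus A_O$ by the elements $(a(\kappa),b(\kappa))$. A complement of $a(K)$ is not affected. In the corresponding quotient of $a(K)\oplus A_O$, every element is represented in $A_O$, and the elements of $A_O$ that vanish are those of $b(\ker a)$. □

The hypothesis holds whenever $A_J/a(K)$ is torsion-free. It also holds whenever $a$ has a left inverse.

Now let $J$ be a strip of $G$ with ends $X,Y$, and let $O=G-J$. The two hub cliques, restricted to $O$, are regarded as the ends of $O$. They may overlap or be empty, and the second is empty if $Y$ is. There are four states $\emptyset,X,Y,XY$, and $\bar\tau$ is the state complementary to $\tau$. Let $J_\tau$ be obtained from $J$ by deleting the ends not named in $\tau$, and define $O_\tau$ likewise. When $\Sigma$ contains all four states, we put
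$$\delta=[\emptyset]-[X]-[Y]+[XY]\in K.$$

### 4.2 Maximum stable sets

Let $\Sigma$ be the set of states maximizing $\alpha(J_\tau)+\alpha(O_{\bar\tau})$. Then $\mathcal S(G)$ has the form (2), with $\mathcal J_\tau=\mathcal S(J_\tau)$ and $\mathcal O_\tau=\mathcal S(O_{\bar\tau})$.

Put $\sigma(\tau)=\alpha(J_\tau)-\alpha(J_\emptyset)$. The *profile* of $J$ is $(\sigma(X),\sigma(Y),\sigma(XY))$. Since the ends are cliques, there are six possible profiles. Each is realized by a *gadget* in the following table, where $x$ lies in the first end only, $y$ in the second only, and $z$ in both.

| Profile | Gadget |
|---|---|
| $(0,0,0)$ | no vertex |
| $(1,0,1)$ | $x$ |
| $(0,1,1)$ | $y$ |
| $(0,0,1)$ | $z$ |
| $(1,1,1)$ | $x,y$ adjacent |
| $(1,1,2)$ | $x,y$ nonadjacent |

The same applies to $O$. Replacing either side by its gadget does not change $\Sigma$.

**Lemma 7** *If $G'$ is obtained by replacing $J$ with its gadget, then $T(G)\cong\operatorname{Tor}A_J\oplus T(G')$.*

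*Proof* We show that $a(K)$ is a free direct summand of $A_J$, and that $\ker a$ depends only on $\Sigma$ and the profile. For this we use a homomorphism $\ell$ from $A_J$ to $\mathbb Z^2$ or $\mathbb Z$.

Suppose first that $\sigma(X)=\sigma(Y)=1$, and that either $\sigma(XY)=2$ or $XY\notin\Sigma$. For $\tau\in\Sigma$, each member of $\mathcal J_\tau$ then meets exactly the ends in $\tau$. Take $\ell=(1_X,1_Y)$. The kernel of $\ell a$ is zero unless $|\Sigma|=4$, when it is $\mathbb Z\delta$. In that case take a member of $\mathcal J_{XY}$ and delete one or both of its vertices in the ends. This gives members of the other three families and shows that $a(\delta)=0$.

Otherwise take $\ell=1_J$. It has at most two values on the elements $a_\tau$, and these are consecutive. We claim that states of $\Sigma$ with the same $\sigma$ have the same $a_\tau$. If the states are nested, so are their families. If they are $X$ and $Y$, then either both families contain $\mathcal S(J_\emptyset)$, or $XY\in\Sigma$ and both are contained in $\mathcal J_{XY}$. This proves the claim.

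In both cases $\ker a=\ker\ell a$, and this depends only on $\Sigma$ and the profile. Moreover, $\ell$ maps $a(K)$ isomorphically onto a direct summand of $\mathbb Z^2$ or $\mathbb Z$. So $a(K)$ is a free direct summand of $A_J$.

The same argument applies to the gadget. Its group is torsion-free, the only possible relation being $x=y$. Now apply Lemma 6 to $G$ and to $G'$. □

**Lemma 8** *Let $J$ be a strip, other than a spot, in a decomposition as in Theorem 4(ii). Then $A_J$ is torsion-free. This remains true after other strips have been replaced by gadgets.*

*Proof* Let $J^\circ$ be obtained by replacing $O$ with its gadget, whose vertices we again call $x,y,z$. The group $A_J$ is unchanged. By Lemma 7 it suffices to prove that $T(J^\circ)=0$.

We first note that if $N[v]$ is a clique of a graph $Q$, then $T(Q)\cong T(Q-N[v])$. Indeed, every maximum stable set contains one vertex $u\in N[v]$, and $u$ can be exchanged for $v$. So $D(\mathcal S(Q))$ is the direct sum of $D(\mathcal S(Q-N[v]))$ and the group generated by these differences $u-v$.

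Consequently, unless the gadget is $z$ or the edge $xy$, the group $T(J^\circ)$ is that of an induced subgraph of $J$. It vanishes by Lemma 1, or by Lemma 4 and Corollary 1. The two remaining gadgets occur only if $J$ has two ends. If $J$ is an interval strip, then $J^\circ$ is an induced subgraph of $J^\triangle$, and Lemma 1 applies.

So let $\alpha(J)\le3$. Let $J'$ be obtained from $J$ by making $X$ complete to $Y$. In both $J^\circ$ and $J'$, every vertex outside $J_\emptyset$ has a neighborhood that is the union of two cliques. Hence both graphs are claw-free. Also, a double antihole in either of them would lie in $J_\emptyset$, which Lemma 4 excludes. By Corollary 1 we may assume that $\alpha(J^\circ)=4$.

If the gadget is $z$, then $z$ is in every maximum stable set, and $T(J^\circ)\cong T(J_\emptyset)=0$.

If the gadget is $xy$, deleting $x$ and $y$ maps $\mathcal S(J^\circ)$ onto $\mathcal S(J')$. Suppose that some member of $\mathcal S(J')$ avoids $X\cup Y$. Then $D(\mathcal S(J^\circ))=D(\mathcal S(J'))\oplus\mathbb Z(x-y)$. If there is no such member, the coordinates of $x$ and $y$ equal $1-1_X$ and $1-1_Y$ on all of $\mathcal S(J^\circ)$. Either way, $T(J^\circ)\cong T(J')=0$. □

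### 4.3 Weights in quasi-line graphs

Let $G$ be as in Theorem 4(i), let $w\in\mathbb R^{V(G)}$, and let $J$ be an interval strip. We now let $\mathcal J_\tau$ consist of the heaviest stable sets of $J$ among those meeting *exactly* the ends in $\tau$, and we call their weight $w_\tau$. Let $\mathcal O_\tau=\mathcal S_w(O_{\bar\tau})$, and let $\Sigma$ be the set of states that occur in $\mathcal S_w(G)$. Again $\mathcal S_w(G)$ has the form (2).

**Lemma 9** *The group $A_J/a(K)$ is torsion-free. Either $\ker a=0$, or $|\Sigma|=4$ and $\ker a=\mathbb Z\delta$.*

*Proof* Adding a constant to the weights on an end does not change the families $\mathcal J_\tau$. If $J$ has one end, choose this constant so that the optimal states in $J$ are those of $\Sigma$. Then $A_J/a(K)$ is torsion-free by Lemma 1, and the functional $1_X$ shows that $\ker a=0$. So let $J$ have two ends.

**Claim 6** *$A_J$ is torsion-free.*

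Work in $J^\triangle$. Add a large number $\beta$ to the weights on $X\cup Y$. Give $x,y,z$ the weights $\beta+\gamma_x$, $\beta+\gamma_y$ and $2\beta+\gamma_z$. The best way to complete a stable set of $J$ in state $\emptyset$, $X$, $Y$ or $XY$ is to add $z$, $y$, $x$ or nothing, respectively. Choose the three constants so that the optimal states are those of $\Sigma$.

On the side of the triangle each state has a single set, and the map from $K$ has a left inverse. Lemma 6, with the two sides exchanged, shows that $A_J$ is a direct summand of the group $A$ of the optimal stable sets of $J^\triangle$. That group is torsion-free by Lemma 1. *(end of the claim)*

It is therefore enough to find a left inverse of $a$, when there is one. If $|\Sigma|\le3$, the functionals $1_X,1_Y$ provide it. If $|\Sigma|=4$, they show that $\ker a\subseteq\mathbb Z\delta$, so by Claim 6 the kernel is $0$ or $\mathbb Z\delta$.

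Suppose that $w(a(\delta))=0$. Constants added on $X$ and $Y$ then make all four states optimal in $J$. So $A_J/a(K)$ is torsion-free by Lemma 1.

Suppose that $w(a(\delta))\ne0$. The vector $w$ is a combination of normals of facets of $STAB(G)$ containing $\mathcal S_w(G)$. The tight nonnegativity inequalities vanish on $a(\delta)$. By Theorem 4(i), some rank inequality $x(U)\le\alpha(G[U])$ is tight on $\mathcal S_w(G)$ and has $1_U(a(\delta))\ne0$.

By tightness, each member of $\mathcal O_\tau$ meets $U$ in a maximum stable set of the subgraph of $O_{\bar\tau}$ induced by $U$. Deleting a clique lowers the stability number by 0 or 1. Hence $|1_U(a(\delta))|=|1_U(b(\delta))|\le1$. So $(1_X,1_Y,1_U)\circ a$ maps $K$ isomorphically onto $\mathbb Z^3$, and $a$ has a left inverse. □

## 5 The lattice of a claw-free graph and a conjecture on all faces

Take a decomposition as in Theorem 4(ii) and replace each strip other than a spot by its gadget. The result is the line graph of the following multigraph $H$. Every hub is a node. A spot or a gadget vertex $z$ is an edge between its two hubs. A gadget vertex $x$ or $y$ is an edge from its hub to a new node, and $x,y$ share their new node exactly when they are adjacent. The multigraph $\hat H$ of Theorem 2 is obtained from $H$ as in Sect. 2.

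*Proof of Theorem 2* We may assume that $G$ is connected. Cliques are trivial, and the rest of (i) and (ii) follows from Lemma 1, Theorem 5 and Lemma 3. In case (iii), Theorem 4(ii) applies. By Lemmas 7 and 8, replacing the strips one at a time does not change $T$. Lemma 2 gives $T(G)\cong\mathbb Z_2^{\,p(\hat H)}$. □

In particular, $p(\hat H)$ does not depend on the decomposition.

*Proof of Theorem 3* By Lemma 1 we may assume that $G$ is as in Theorem 4(i). We replace each interval strip $J$ by weighted edges attached to its hubs $u,v$. If $J$ has one end, $v$ is a new hub.

If $\ker a=\mathbb Z\delta$, then $w_\emptyset+w_{XY}=w_X+w_Y$. We use a pendant edge at $u$ of weight $w_X-w_\emptyset$ and a pendant edge at $v$ of weight $w_Y-w_\emptyset$.

If $\ker a=0$, we first assign a very negative value $w_\tau$ to each state that $J$ cannot realize. We then take new nodes $r_1,r_2,r_3$ and, for large $\beta$, the five edges with weights
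$$w(ur_1)=w(vr_2)=\beta+\tfrac12w_{XY},\qquad w(r_1r_2)=2\beta+w_\emptyset,$$
$$w(r_2r_3)=\beta+w_X-\tfrac12w_{XY},\qquad w(r_1r_3)=\beta+w_Y-\tfrac12w_{XY}.$$
The unique heaviest matchings in the four states are $\{r_1r_2\}$, $\{ur_1,r_2r_3\}$, $\{vr_2,r_1r_3\}$ and $\{ur_1,vr_2\}$. The coordinates of the triangle $r_1r_2r_3$ give a left inverse of the new map $a$.

In both cases the values $w_\tau$ change by a common constant, so $\Sigma$ is preserved. The kernel of $a$ is also preserved, and the new quotient $A_J/a(K)$ is torsion-free. By Lemmas 6 and 9, the group $T_w$ equals $\operatorname{Tor}(A_O/b(\ker a))$ both before and after the replacement.

The restrictions of the optimal stable sets to $O$ are unchanged. Hence the conclusion of Lemma 9 remains true for the other strips. After all the replacements we have a line graph, and Lemma 2 applies. □

We record two consequences.

**Corollary 2** *Let $G$ be claw-free.*

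- (i) *The affine hull of $\mathcal S(G)$ has the same dimension over all fields of characteristic other than two. In characteristic two the dimension is smaller by $t$, where $T(G)\cong\mathbb Z_2^{\,t}$.*
- (ii) *Given integer weights $c$ and an odd integer $m$, one can decide in polynomial time whether all maximum stable sets have the same weight modulo $m$.*

*Proof* The dimension over a field $\mathbb F$ is $|V|-\dim(A\otimes\mathbb F)$, which gives (i).

For (ii), since $2\bar D\subseteq D$, the functional $c$ vanishes modulo $m$ on $D$ if and only if it does so on $\bar D$. Linear functions can be optimized over $\mathcal S(G)$ in polynomial time [10]. So its real affine hull, and then a basis of $\bar D$, can be found in polynomial time [12]. □

**Corollary 3** *Let $G$ be quasi-line, and let $k$ be an integer that is at least its fractional chromatic number. For every sufficiently large even $b$, there are $bk$ stable sets, repetitions allowed, that cover each vertex exactly $b$ times.*

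*Proof* The point $\frac1k\mathbf 1$ lies in the relative interior of a face of $STAB(G)$. So $\mathbf 1=\sum\lambda_SS$ over the vertices of this face, with positive rational coefficients of sum $k$. By Theorem 3, $2\cdot\mathbf 1=\sum\mu_SS$ with integer coefficients of sum $2k$.

Choose an even $N$ such that $N\lambda$ is integral, and write $b=qN+2r$ with $0\le 2r<N$. For large $b$, the coefficients $qN\lambda+r\mu$ are nonnegative integers. □

Theorem 2 treats the face $x(V)=\alpha(G)$ for all claw-free graphs, and Theorem 3 treats all faces for quasi-line graphs. We have not proved their common generalization. The argument of Sect. 3 uses that every triangle of the complement is optimal, and this fails with weights.

**Conjecture 1** *If $G$ is claw-free, then $2T_w(G)=0$ for every $w\in\mathbb R^{V(G)}$.*

## A Proof of Lemma 1

A graph is *circular interval* if, in Definition 1, any two vertices in a common interval are adjacent; condition (i) can then be dropped. These are the proper circular-arc graphs. Niessen and Kind [15] proved that they satisfy $\chi=\lceil\chi_f\rceil$, where $\chi_f$ is the fractional chromatic number. We extend this to fuzzy circular interval graphs by the standard reduction of homogeneous pairs (see [13]).

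Let $P,Q$ be the cliques mapped to the two endpoints of an interval. Every other vertex is complete or anticomplete to $P$, and likewise to $Q$. Choose a maximum clique $M$ of $G[P\cup Q]$ and delete the edges between $P$ and $Q$ that are not inside $M$.

In a coloring of the new graph, $P$ and $Q$ share at most $|P|+|Q|-|M|$ colors. By König's theorem, $G$ has that many disjoint nonadjacent pairs between $P$ and $Q$. So we can permute the colors within $P$ and within $Q$ to color $G$.

Doing this for every interval gives a spanning subgraph $G'$ with $\chi(G')=\chi(G)$. This graph is circular interval. To see it, move $P\setminus M$ and $Q\setminus M$ just outside their interval, and add two slightly shifted copies of the interval, one in each direction. Hence $\chi(G)=\lceil\chi_f(G')\rceil\le\lceil\chi_f(G)\rceil$.

Now let $\mathcal S=\mathcal S_w(G)$ and $x\in\bar D(\mathcal S)$. For a large integer $N$, the integer vector $y=x+N\sum_{S\in\mathcal S}S$ is a nonnegative combination of $\mathcal S$ with coefficient sum $k=N|\mathcal S|$. Replace each vertex $v$ by a clique of size $y_v$. The resulting graph is fuzzy circular interval and has $\chi_f\le k$, so it is $k$-colorable.

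Thus $y$ is a sum of $k$ stable sets. Since $w(y)$ is $k$ times the maximum weight, they all belong to $\mathcal S$. Hence $x\in D(\mathcal S)$. □

## B Proof of Lemma 2

*Maximum matchings.* Let $Z$ be the set of new nodes of $\hat H$, and let $W$ be the set of nodes of $H$ missed by some maximum matching. Let $D$ and $\hat D$ be the difference groups of the maximum matchings of $H$ and of the perfect matchings of $\hat H$. Deleting the new coordinates maps $\hat D$ onto $D$.

Let $M$ be the group of integer vectors on $W\times Z$ with zero row and column sums. We claim that $M\subseteq\hat D$. This is trivial if $|Z|\le1$. Otherwise, if a maximum matching misses both $v$ and $v'$, then $vz+v'z'-vz'-v'z\in\hat D$ for all $z,z'\in Z$. The sets missed by maximum matchings are the bases of a matroid of rank $|Z|\ge 2$ (see [17]). So these pairs $vv'$ form a connected graph on $W$, and the claim follows.

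An integer vector in the span of $D$ lifts to a real vector in the span of $\hat D$. The lift has sum zero at each node, so its part on $W\times Z$ has integer row and column sums. Adding an element of the span of $M$ makes it integral. Moreover, an integer vector in the span of $\hat D$ that projects to zero lies in $M$. So the projection induces an isomorphism between the two torsion groups, and Theorem 1 applies.

*Weighted matchings.* Take two weighted copies of $H$ and join each node to its copy by an edge of weight zero. Map $x\in\mathbb R^{E(H)}$ to the vector that equals $x$ on both copies and has sum zero at every node. This map preserves integrality. It sends differences of optimal matchings to differences of optimal perfect matchings. Projection to one copy is a left inverse, and it sends optimal perfect matchings to optimal matchings. So it suffices to treat maximum weight perfect matchings.

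By Edmonds' theorem with a laminar dual solution [7, 17], these are the perfect matchings of a spanning subgraph that have exactly one edge leaving each set of a laminar family $\mathcal L$ of odd sets. We prove that $2T=0$ for every non-empty family of this form, by induction on $|\mathcal L|$. The case $\mathcal L=\emptyset$ is Theorem 1.

Choose a minimal $U\in\mathcal L$. Let $\Sigma$ be the set of edges leaving $U$ that are used by the family, and delete the other edges leaving $U$. The family has the form (2), where $\mathcal J_e$ consists of the restrictions, to the edges meeting $U$, of the members containing $e$. The coordinates in $\Sigma$ give a left inverse of $a$. By Lemma 6,
$$T\cong\operatorname{Tor}(A_J/a(K))\oplus\operatorname{Tor}A_O.$$
The first summand is the group $T$ of all perfect matchings of the multigraph obtained by shrinking the complement of $U$. It is killed by 2, by Theorem 1.

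Now apply Lemma 6 with $\mathcal J_e=\{\{e\}\}$. It shows that the second summand is the group $T$ of the family obtained by shrinking $U$. That family is defined by $\mathcal L\setminus\{U\}$, and we are done by induction. □
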